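# Privacy, Accuracy, and No Retractions: The Price of Append-Only Contingency Table Release

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barak et al. showed that consistency is nearly free in a single private release of marginals: moving to the nearest consistent marginals at most doubles the error. We show that this fails for a growing table whose published rows cannot be withdrawn.

Fix $j\ge2$ and consider all $j$-way marginals of $k$ binary attributes. For $\epsilon\le1$, $\delta\le\epsilon/k^j$ and streams of length $T\ge k^{j+1}/\epsilon$, every $(\epsilon,\delta)$-differentially private append-only mechanism has expected error $\tilde\Omega(k^{(j+1)/2}/\epsilon)$. For $\delta>0$, a mechanism that may revise its table achieves $\tilde O(k^{j/2}/\epsilon)$. The lower bound uses no computational assumption and no restriction on the possible rows.

The price need not grow polynomially with time. For $\delta>0$ and any marginals involving $m$ Fourier coefficients, we give an integral append-only mechanism with error $\tilde O(m/\epsilon)$. When tables may have structural zeros, this is optimal up to logarithmic factors, even for one-way marginals. Without structural zeros a gap remains between our two bounds.

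**Keywords:** Privacy, contingency table release, consistency, continual observation

## 1. INTRODUCTION

Barak, Chaudhuri, Dwork, Kale, McSherry and Talwar [1] asked that released marginals be private, accurate, and consistent with some non-negative integral table. Their method perturbs the relevant Fourier coefficients and then fits a table, without returning to the data. The true table is one of the candidates for the fit, so the best fit at most doubles the error. We determine how badly this principle fails when the data arrive over time.

### 1.1 Contingency Table Release over Time

Registers of births, diagnoses and tax filings only grow. A user who subtracts the March release from the April release expects to see the marginals of the April arrivals. Making each release consistent separately does not ensure this, since the difference may contain negative counts. It is ensured if the curator keeps a single synthetic table and only appends to it.

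Private running counts with polylogarithmic error are due to Dwork, Naor, Pitassi and Rothblum [10] and to Chan, Shi and Song [6]. The latter also make one counter monotone and integral. That handles one-way marginals of unrestricted tables, where attributes can be treated separately.

For higher-order marginals, the closest work we know is by Kumar, Strohmer and Vershynin [15]. Their baseline synthesizes each batch separately. It is append-only, but its error bound grows polynomially with time. Their main algorithm refits the whole table. He, Vershynin and Zhu [11] study online synthetic data in Wasserstein distance. Bun, Gaboardi, Neunhoeffer and Zhang [5] extend the records of a fixed synthetic population with new attributes.

The best previous lower bound we know for our problem is the one for a single release, $\tilde\Omega(k^{j/2})$ [13]. No argument that ignores the append-only requirement can substantially improve it when $\delta$ is inverse polynomial. The separations of Jain et al. [12] between single and continual release concern nonlinear statistics.

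### 1.2 A Formal Statement of the Results

Rows $z_1,\dots,z_T$ arrive one at a time from a public set $X\subseteq\{0,1\}^k$. Cells outside $X$ are *structural zeros*. The table is *unrestricted* if $X=\{0,1\}^k$. Let $x_t\in\mathbb R^X$ be the table of the first $t$ rows. After seeing these rows, the mechanism publishes a table $w_t\in\mathbb R^X$.

#### 1.2.1 Privacy

**Definition 1.** A mechanism is *$(\epsilon,\delta)$-private* if, for any two fixed streams differing in one row, the laws $P,P'$ of $(w_1,\dots,w_T)$ satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$.

We assume $0<\epsilon\le1$ and $\delta<1$ throughout.

#### 1.2.2 Consistency

**Definition 2.** A mechanism is *append-only* if $0=w_0\le w_1\le\dots\le w_T$ in every cell.

Our lower bounds allow fractional tables. Our algorithm produces integral ones.

#### 1.2.3 Accuracy

As in [1], $C^\alpha x$ is the marginal of $x$ on the attribute set $\alpha$. The curator must report a family $A$ of such sets. Its downward closure is $B$, and $m=|B|\ge2$. The *error* of a mechanism is the largest value of
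$$\mathbb E\,\|C^\alpha x_t-C^\alpha w_t\|_1$$
over all streams, times $t$, and $\alpha\in A$. The notations $\tilde O,\tilde\Omega$ hide powers of $\log(mT/\epsilon\delta)$ and of $\log k$, respectively.

If revision is allowed and $\delta>0$, all $j$-way marginals can be released with error $\tilde O(k^{j/2}/\epsilon)$ for fixed $j$. One runs the tree mechanism of [6, 10] with Gaussian noise on the $m$ Fourier coefficients, and fits a table at each time. A curator who may wait until time $T$ can even fit an entire stream with this error. Having to commit online costs more.

**Theorem 1 (Rough Version).** *Fix $j$, and let $\delta\le\epsilon/k^j$ and $T\ge k^{j+1}/\epsilon$. Private append-only release of all $j$-way marginals has error $\tilde\Omega(k^{(j+1)/2}/\epsilon)$. For $j\ge2$ this holds for unrestricted tables. For $j=1$ it holds for a suitable set of structural zeros.*

**Theorem 2 (Rough Version).** *For $\delta>0$ and every $X$ and $A$, there is a private, integral, append-only mechanism with error $\tilde O(m/\epsilon)$.*

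The full versions are Theorems 4 and 5. For $j=1$ we have $m=k+1$, so the bounds match. Up to logarithmic factors, Theorem 2 retains over a whole stream the accuracy that [1] guarantees for one release, although [1] has $\delta=0$.

Our algorithm adapts its noise to the rows. Section 5 shows that a procedure given only approximate marginals can be forced into error $\Omega(T^{1/3})$.

### 1.3 Key Steps in the Proofs

**Arrange Many Near Ties.** We score rows by a random polynomial of degree $j$. On a suitable code, many nearly orthogonal codewords almost attain the top score. This is the behavior of Derrida's random energy model [8], studied for spin glasses on random subsets of the cube in [2].

**Let Private Rows Break the Ties.** The polynomial takes a random step, and the stream contains the candidates whose scores rise. A private mechanism cannot identify these reliably, so its rows score less. The polynomial is a martingale, so this deficit persists in expectation. Later stages cannot repair it, because their true rows are again nearly optimal.

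**Enforce the Code with Two-Way Marginals.** A short probabilistically checkable proof removes the need for structural zeros. Ullman and Vadhan [17] used such proofs to show that synthetic data is computationally hard to produce. Here they give an unconditional bound.

**Hold Some Rows Back.** Our algorithm delays a fraction of each unusual row, and adds only noise that the delayed fractions can later cancel. Noise shaped by a stable covariance estimate appears in [4, 14]. Counting unusual rows by a determinant comes from online row sampling [7, 19]. The new step is a stability inequality for the entire tree of estimates, suggested by the geodesic convexity behind Tyler's estimator [18].

## 2. NOTATION AND PRELIMINARIES

### 2.1 The Fourier Basis

Put $\chi_\beta(z)=(-1)^{\langle\beta,z\rangle}$ and $\chi(z)=(\chi_\beta(z))_{\beta\in B}$. The coefficients of a table $x$ are $\hat x=\sum_zx(z)\chi(z)$.

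For $\beta\subseteq\alpha$, the coefficient $\hat x_\beta$ is a signed sum of the cells of $C^\alpha x$. Conversely, each cell is a signed average of these coefficients. Hence
$$|\hat x_\beta|\le\|C^\alpha x\|_1\le m\|\hat x\|_\infty. \tag{1}$$

The *weight* of $F=\sum_{\beta\in B}F_\beta\chi_\beta$ is $\sum|F_\beta|$. If a mechanism has error $\Delta$, then on every fixed stream
$$|\langle x_t-\mathbb Ew_t,F\rangle|\le\Delta\cdot\mathrm{weight}(F),\qquad \mathbb E\,|\langle w_t,1\rangle-t|\le\Delta. \tag{2}$$

### 2.2 Rounding

The vertex argument of [1] can be run online.

**Lemma 1.** *Given non-negative tables $p_1,p_2,\dots$, one can produce online non-negative integral tables $p'_1,p'_2,\dots$, using only cells already seen, such that $\sum_{i\le t}(p_i-p'_i)$ has the coefficients of a non-negative table $c_t$ of mass less than $m$.*

*Proof.* Let $c_0=0$. By Carathéodory's theorem, $c_{t-1}+p_t$ has the coefficients of a non-negative table on at most $m$ of its cells. Let $p'_t$ and $c_t$ be the integer and fractional parts of that table. □

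### 2.3 Assignment Testers

**Theorem 3 (Dinur [9, Section 9], building on [3]).** *There are a finite alphabet and a constant $c>0$ with the following property. Every satisfiable Boolean circuit of size $S$ has a system of two-variable constraints, of size $S\log^{O(1)}S$, on its input bits and on auxiliary variables over this alphabet, such that:*

- *every accepted input extends to an assignment satisfying all constraints;*
- *if an input has relative Hamming distance $d$ from the accepted inputs, every extension violates at least a $cd$ fraction of the constraints.*

## 3. THE LOWER BOUND

Fix $j$ and let $n$ be large. Constants may depend on $j$. Write $\bar\Phi$ for the standard normal tail, and set
$$K=\lceil\ln^2n\rceil,\quad \ell=\lfloor n/100\rfloor,\quad u=\bar\Phi^{-1}(2^{-\ell}),\quad R=\lfloor u^2/K^4\rfloor,\quad N=\lfloor n^j/K^{6j+8}\rfloor .$$
Then $u=\Theta(\sqrt n)$ and $u^2\le n/70$.

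### 3.1 Near Ties

We will choose a finite set $V$ and vectors $\phi(v)\in\mathbb R^{n^j}$. For $\theta\in\mathbb R^{n^j}$, define a scale $\tau(\theta)$ and a projection $\Pi$:

- if $j\ge2$, let $\tau(\theta)=1$ and $\Pi=I$;
- if $j=1$, let $\tau(\theta)=\|\theta\|_2/\sqrt n$, and let $\Pi$ project onto $\theta^\perp$.

The *depth* of $v$ is $u\,(u-\langle\theta,\phi(v)\rangle/\tau(\theta))$. Call $\theta$ *good* if the following hold.

(a) $\|\theta\|_\infty\le K$, $\tau(\theta)\in[0.9,1.1]$, and no point has depth below $-K$.

(b) For each integer $t\ge K$, at most $e^{3t}$ points have depth at most $t$.

(c) All $v,v'$ of depth at most $K^5$ satisfy $|\langle\Pi\phi(v),\Pi\phi(v')\rangle-\mathbf 1_{v=v'}|\le(K^6/n)^{j/2}$.

(d) More than $n^j$ points have depth at most $K$.

**Lemma 2.** *There are $V$ and $\phi$, with $\|\phi(v)\|_2\le2$, for which a standard Gaussian $\theta$ is good with probability at least $1/100$. For $j\ge2$, the set $V\subseteq\{\pm1\}^n$ is a binary linear code with a Toeplitz generator matrix, and $\phi(v)=v^{\otimes j}/n^{j/2}$. For $j=1$, we have $\|\phi(v)\|_\infty\le2K/\sqrt n$.*

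*Proof.* Both constructions begin with $2^\ell$ points for which $Z(v)=\langle\theta,\phi(v)\rangle/\tau(\theta)$ is standard normal. The hazard rate $-\bar\Phi'(y)/\bar\Phi(y)$ is increasing, and lies in $[y,y+1]$ for $y\ge0$. Therefore, for $t\ge0$,
$$2^\ell\bar\Phi(u+K/u)\le e^{-K},\qquad 2^\ell\bar\Phi(u-t/u)\le e^{2t},\qquad 2^\ell\bar\Phi(u-K/u)\ge e^{K/2}. \tag{3}$$
Markov's inequality and Gaussian concentration give (a) and (b) with probability $1-o(1)$.

*Case $j\ge2$.* A random $n\times\ell$ Toeplitz matrix over $\mathbb F_2$ sends each nonzero message to a uniform word. The average $\omega$ of $n$ uniform signs satisfies $\mathbb Ee^{n\omega^2/4}\le\sqrt2$. By linearity, some matrix therefore satisfies
$$\sum_{v'\ne v}e^{n\omega(v,v')^2/4}\le2^{\ell+1}\quad\text{for all }v,\qquad \omega(v,v')=\langle v,v'\rangle/n, \tag{4}$$
where words are indexed by their messages. In particular $\omega^2\le1/4$ for distinct messages, so the encoding is injective. The correlation of $Z(v)$ and $Z(v')$ is $\varrho=\omega^j$, and $|\varrho|\le\omega^2$.

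Let $1\le y\le u$. Bound the quadratic form in the bivariate normal density from below by its tangent plane at $(y,y)$, and integrate. This gives
$$\Pr[Z(v)\ge y,\ Z(v')\ge y]\le\frac{(1+\varrho)^2e^{-y^2/(1+\varrho)}}{2\pi y^2\sqrt{1-\varrho^2}}\le7\bar\Phi(y)^2e^{\varrho y^2}\le7\bar\Phi(y)^2e^{n\omega^2/8}. \tag{5}$$
By (3)–(5), the expected number of distinct pairs of depth at most $K^5$ with $n\omega^2>K^6$ is at most $14e^{4K^5-K^6/8}=o(1)$. The $\phi(v)$ are unit vectors, so (c) holds with probability $1-o(1)$.

Let $Y$ count the points of depth at most $K$. Then $\mathbb EY\ge e^{K/2}$, and (4) and (5) give $\mathbb EY^2\le15(\mathbb EY)^2$. The Paley–Zygmund inequality gives (d) with probability at least $1/60$.

*Case $j=1$.* Draw the $\phi(v)$ independently from $N(0,I/n)$. With probability $1-o(1)$ all have norm at most 2. Given $\theta$, the variables $Z(v)$ and the vectors $\Pi\phi(v)\sim N(0,\Pi/n)$ are all independent. Thus $Y$ is binomial, and (d) holds with probability $1-o(1)$. Each pair violates (c) with probability $e^{-\Omega(K^6)}$, and under (b) there are at most $e^{6K^5}$ pairs to check.

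Now delete all points with $\|\phi(v)\|_\infty>2K/\sqrt n$. This preserves (a)–(c). For a point of depth at most $K$, write
$$\phi(v)=Z(v)\,\theta/(\sqrt n\|\theta\|_2)+\Pi\phi(v).$$
Under (a), the first term has coordinates at most $K/\sqrt n$ in absolute value. Under (b), so does the second, for all such points, except with probability $2ne^{3K-K^2/2}$. So (d) survives as well. Finally, fix $V$ by averaging. □

### 3.2 From Points to Rows

**Lemma 3.** *On $n\log^{O(1)}n$ attributes there are a set $X$, unrestricted if $j\ge2$, maps $\mathrm{enc}:V\to X$ and $\mathrm{dec}:X\to V$ with $\mathrm{dec}(\mathrm{enc}(v))=v$, and functions $P_\theta:X\to\mathbb R$, affine in $\theta$, such that:*

1. *$P_\theta(\mathrm{enc}(v))=\langle\theta,\phi(v)\rangle$;*
2. *$P_\theta(z)\le\langle\theta,\phi(\mathrm{dec}(z))\rangle$ whenever $\|\theta\|_\infty\le3K\sqrt R$;*
3. *$P_\theta$ is pointwise within $n^{-j-2}\|\theta\|_1$ of a polynomial of degree at most $j$ and weight $O(Kn^{-j/2}\|\theta\|_1+K\sqrt R\,n^{j/2})$.*

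*Proof.* For $j=1$, let $\mathrm{enc}(v)$ consist of an index for $v$ and $O(\log n)$ binary digits locating each coordinate of $\phi(v)$ in $[-2K/\sqrt n,2K/\sqrt n]$. Let $X=\mathrm{enc}(V)$, and define $P_\theta$ by item 1. Each rounded coordinate is an affine function of weight $O(K/\sqrt n)$, which gives item 3.

For $j\ge2$, consider the circuit that takes a word $y\in\{\pm1\}^n$ and a message, and checks that $y$ encodes the message. Fast polynomial multiplication [16] gives it size $n\log^{O(1)}n$. Apply Theorem 3.

A row consists of the circuit's input and one indicator bit $b_{p,a}$ for each auxiliary variable $p$ and symbol $a$. For an input variable, use the bit and its complement as indicators. To a constraint on $p,p'$ associate the quadratic
$$\Big(1-\sum_ab_{p,a}\Big)^2+\Big(1-\sum_ab_{p',a}\Big)^2+\sum_{(a,a')\text{ forbidden}}b_{p,a}b_{p',a'}.$$
This is zero if both variables are properly encoded and satisfy the constraint, and at least 1 otherwise. Let $\mathrm{viol}(z)$ be its average over the constraints. Then $\mathrm{viol}$ has weight $O(1)$, and $\mathrm{viol}(z)\ge c\cdot\mathrm{dist}(y,V)/(2n)$.

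Let $\mathrm{enc}(v)$ be a row with $y=v$ and $\mathrm{viol}=0$. Let $\mathrm{dec}(z)$ be a codeword nearest to $y$. Put
$$P_\theta(z)=n^{-j/2}\langle\theta,y^{\otimes j}\rangle-(12j/c)K\sqrt R\,n^{j/2}\,\mathrm{viol}(z).$$
Items 1 and 3 are immediate. Flipping one bit of $y$ changes the first term by at most $2jn^{j/2-1}\|\theta\|_\infty$, which gives item 2. □

### 3.3 The Stream

Let $r=\lfloor1/\epsilon\rfloor$ and draw $\theta_R\sim N(0,RI)$. Each stage $s=R+1,\dots,2R$ sets $\theta_s=\theta_{s-1}+g_s$, where $g_s$ is standard Gaussian given the past. Thus $\theta_s/\sqrt s$ is standard Gaussian. Write $\tau_s=\sqrt s\,\tau(\theta_s/\sqrt s)$.

Stage $s$ is *active* if $\theta_{s-1}/\sqrt{s-1}$ is good. Depths and $\Pi$ refer to this vector. An inactive stage draws $g_s$ and supplies no rows. An active stage does the following.

1. Choose distinct points $a_0,\dots,a_N$ of depth at most $K$.
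2. Let $U$ have columns $\Pi\phi(a_1),\dots,\Pi\phi(a_N)$. Put $G=U^\top U$ and $W=Uf(G)$, where $f(t)=\min(1,t^{-1/2})$. Then $W^\top W\preceq I$.
3. Draw independent standard Gaussian vectors $\xi$ and $g'$. Set $g_s=W\xi+(I-WW^\top)^{1/2}g'$ and $\sigma_i=\mathrm{sign}(\xi_i)$.
4. For $i=1,\dots,N$, supply $r$ copies of $\mathrm{enc}(a_i)$ if $\sigma_i=1$, and $r$ copies of $\mathrm{enc}(a_0)$ otherwise.

The signs are independent and uniform. Given the past and $\sigma$, the mean of $\theta_s$ is
$$\bar\theta=\theta_{s-1}+\gamma W\sigma,\qquad\gamma=\sqrt{2/\pi}.$$
Let $e(v)\in\mathbb R^N$ be the $i$th basis vector if $v=a_i$ with $i\ge1$, and zero otherwise.

**Lemma 4.** *In an active stage, except with probability $n^{-\omega(1)}$ over $\sigma$,*
$$P_{\bar\theta}(z)-u\tau_{s-1}\le\gamma\langle\sigma,e(\mathrm{dec}(z))\rangle+3/K\qquad(z\in X),$$
$$P_{\bar\theta}(\mathrm{enc}(a_i))-u\tau_{s-1}\ge\gamma\langle\sigma,e(a_i)\rangle-3/K\qquad(0\le i\le N).$$

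*Proof.* The rows of $W$ have norm at most 1. By (a) and Hoeffding's inequality we may assume $\|\bar\theta\|_\infty\le3K\sqrt R$. By Lemma 3 it then suffices to study
$$\langle\bar\theta,\phi(v)\rangle-u\tau_{s-1}=-\kappa\cdot\mathrm{depth}(v)+\gamma\langle\sigma,W^\top\phi(v)\rangle, \tag{6}$$
where $\kappa=\tau_{s-1}/u\in[0.8K^{-2},1.6K^{-2}]$.

Suppose $v$ has depth at most $K^5$. By (c) and the choice of $N$, we have $\|U^\top\phi(v)-e(v)\|_2\le K^{-4}$. The same bound holds with $W$ in place of $U$. When $e(v)=0$, this is because $\|f(G)\|\le1$. Otherwise $U^\top\phi(v)=Ge(v)$, and we use $|tf(t)-1|\le|t-1|$.

By Hoeffding's inequality and (b), all these points satisfy $|\langle\sigma,W^\top\phi(v)-e(v)\rangle|\le1/K$, except with probability $2e^{3K^5-K^6/2}$. All depths are at least $-K$, and the $a_i$ have depth at most $K$. Both claims follow for these points.

Now suppose the depth lies in $(t,t+1]$ for an integer $t\ge K^5$. Since $\|W^\top\phi(v)\|_2\le2$, expression (6) is positive with probability at most $e^{-\kappa^2t^2/8}\le e^{-0.08Kt}$. There are at most $e^{3(t+1)}$ such points. Sum over $t$. □

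### 3.4 Adding Up the Deficit

**Theorem 4.** *For each $j\ge1$ there is a constant $c_j$ such that the following holds for all large $k$. There is a set $X\subseteq\{0,1\}^k$, equal to $\{0,1\}^k$ if $j\ge2$, such that whenever $\delta\le\epsilon/k^j$ and $T\ge k^{j+1}/\epsilon$, every $(\epsilon,\delta)$-private append-only mechanism for all $j$-way marginals has error at least*
$$\frac{k^{(j+1)/2}}{\epsilon\,(\log k)^{c_j}}.$$

*Proof.* Choose $n=k/\log^{O(1)}k$ so that Lemma 3 fits, and ignore unused attributes. The stream has at most $RrN\le T$ rows, and we complete it arbitrarily. Let $\Delta$ be the error. We may assume $\Delta\le rN/1000$, since otherwise the bound already holds.

Let $d_s$ be the true table minus the expected published table at the end of stage $s$. This expectation is over the mechanism's coins only. Put $d_R=0$ and
$$\Psi_s=\langle d_s,P_{\theta_s}-u\tau_s\rangle.$$
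Then
$$\Psi_s-\Psi_{s-1}=\langle d_{s-1},P_{\theta_s}-P_{\theta_{s-1}}\rangle+\langle d_s-d_{s-1},P_{\theta_s}-u\tau_{s-1}\rangle-u(\tau_s-\tau_{s-1})\langle d_s,1\rangle. \tag{7}$$

*The first term* has mean zero, because $P_\theta$ is affine in $\theta$.

*The third term.* The past and $\sigma$ determine $d_s$, and given them $\tau_s-\tau_{s-1}$ has non-negative mean. For $j\ge2$ this is immediate. For $j=1$ it follows from Jensen's inequality and $W\sigma\perp\theta_{s-1}$. By (2), the third terms have total mean at least $-\Delta u\sqrt{2R}$.

*The second term* vanishes in an inactive stage. In an active stage, condition on the past. We may replace $\theta_s$ by $\bar\theta$ when taking the mean.

Let $Y$ be the mass published during the stage, and let $Y_i$ be the part that decodes to $a_i$. The table published during the stage is non-negative, because the mechanism is append-only. By (2), $\mathbb E|Y-rN|\le2\Delta$ for every $\sigma$. Also $|P_{\bar\theta}-u\tau_{s-1}|\le n^{O(1)}$ always, so the exceptional signs in Lemma 4 contribute $o(rN)$. The mean of the second term is therefore at least
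$$\gamma\Big(\frac{rN}2-\sum_{i=1}^N\mathbb E[\sigma_iY_i]\Big)-o(rN). \tag{8}$$

Put $\tilde Y_i=Y_i\min(1,rN/Y)$. Then $\sum\tilde Y_i\le rN$ and $\mathbb E\sum(Y_i-\tilde Y_i)\le2\Delta$. Flipping $\sigma_i$ changes $r$ of the rows seen so far, so group privacy gives
$$\mathbb E[\tilde Y_i\mid\sigma_i=1]\le e\,\mathbb E[\tilde Y_i\mid\sigma_i=-1]+er\delta\cdot rN.$$
Since $(e-1)/(e+1)<0.47$, it follows that $\mathbb E[\sigma_i\tilde Y_i]\le0.47\,\mathbb E\tilde Y_i+er\delta\cdot rN$. We have $r\delta N=o(1)$. Hence (8) is at least $\gamma(0.03rN-2\Delta)-o(rN)\ge rN/100$.

Each stage is active with probability at least $1/100$. Summing (7),
$$\mathbb E\Psi_{2R}\ge10^{-4}RrN-\Delta u\sqrt{2R}.$$
On the other hand, $\mathbb E\|\theta_{2R}\|_1\le n^j\sqrt{2R}$ and $\|d_{2R}\|_1\le2RrN+\Delta$. So (2) and item 3 of Lemma 3 give
$$\mathbb E\Psi_{2R}\le O(\Delta K\sqrt R\,n^{j/2})+o(RrN).$$
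Since $u\le\sqrt n$, we obtain $\Delta=\Omega\big(rN\sqrt R/(Kn^{j/2})\big)$, which is the stated bound. □

## 4. THE ALGORITHM

Notation other than that of Sections 1 and 2 starts afresh. Round $T$ up to a power of two. For a large constant $C$, and a constant $C'$ large in terms of $C$, put
$$\lambda=\lceil C'\ln(mT/\epsilon\delta)\rceil,\qquad\sigma=C\lambda^{5/2}/\epsilon,\qquad\rho=51\sigma\lambda^{5/2},\qquad\eta=me^{-\lambda}.$$

### 4.1 Holding Rows Back

The dyadic intervals of $[1,T]$ have levels $d=0,\dots,\log_2T$, with $[1,T]$ at level 0. There are fewer than $\lambda$ levels. Each interval $J$ keeps a secret matrix $M_J$, initially $\eta I$.

Row $t$ starts with a *discount* $H=1/T$ and visits the intervals containing $t$, largest first. At $J$ it computes
$$y=e^{-H}\chi(z_t),\qquad q=y^\top M_J^{-1}y,\qquad h=\frac{\ln(1+q^\lambda)}{2\lambda},$$
and updates
$$M_J\leftarrow M_J+(e^{h/\rho}-1)\,yy^\top/q,\qquad H\leftarrow H+h. \tag{9}$$
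Let $H_{d,t}$ be the discount after level $d$, and put $y_{d,t}=e^{-H_{d,t}}\chi(z_t)$.

When an interval $J$ at level $d$ ends, set $\kappa_d=(d+1)/(2\lambda^2)$ and
$$\mu_J=\sum_{t\in J}(1-\kappa_dH_{d,t})\,y_{d,t},\qquad\Sigma_J=M_J+\frac1\rho\sum_{t\in J}H_{d,t}\,y_{d,t}y_{d,t}^\top. \tag{10}$$
Then draw $Y_J\sim N(\mu_J,\sigma^2\Sigma_J)$ with fresh randomness.

We always have
$$1/T\le H_{d,t}\le\lambda,\qquad y_{d,t}^\top\Sigma_J^{-1}y_{d,t}\le1. \tag{11}$$
For the first bound, $q\le e^{\lambda-2H}$, so an update leaves the discount at most $\max(H,\lambda/2)+1/(2\lambda)$. For the second, $qe^{-2h}\le1$, and $\Sigma_J$ dominates every value taken by $M_J$.

### 4.2 Privacy

One row can affect every later discount. The next lemma controls the total effect. Write $\|D\|_M=\|M^{-1/2}DM^{-1/2}\|_F$.

**Lemma 5.** *Suppose the inputs $M,H$ of update (9) depend smoothly on a parameter, with the row fixed. Denote derivatives by dots and outputs by $M_+,H_+$. Then*
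$$\rho\|\dot M_+\|_{M_+}^2+2\dot H_+^2+\frac{\dot h^2}{2\lambda h}\le\rho\|\dot M\|_M^2+2\dot H^2.$$

*Proof.* After a fixed linear change of coordinates, assume $M=I$ at the parameter value in question. Let $v=y/\|y\|_2$ and $a=v^\top\dot Mv$. Then
$$\dot h=-p\,(a+2\dot H),\qquad p=\frac{q^\lambda}{2(1+q^\lambda)}\le\min(1/2,\lambda h).$$
Also $M_+=I+(e^{h/\rho}-1)vv^\top$ and
$$\dot M_+=\dot M+\big(e^{h/\rho}\dot h/\rho+(e^{h/\rho}-1)a\big)vv^\top.$$
Take an orthonormal basis beginning with $v$. The first diagonal entry of $M_+^{-1/2}\dot M_+M_+^{-1/2}$ is $a+\dot h/\rho$. Every other entry is no larger in absolute value than the corresponding entry of $\dot M$. Hence $\rho\|\dot M\|_M^2+2\dot H^2$ increases by at most
$$2\dot h(a+2\dot H)+3\dot h^2=-(2/p-3)\dot h^2\le-\frac{\dot h^2}{2p}\le-\frac{\dot h^2}{2\lambda h}.\qquad□$$

**Lemma 6.** *The collection $(Y_J)$ is $(\epsilon,\delta)$-private.*

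*Proof.* Let two streams differ at time $t^*$. We switch that row off using a parameter $a\in[0,1]$. Its discounts are computed as before. Its matrix updates use $e^{ah/\rho}-1$, and its terms in the two sums in (10) are multiplied by $a$. Other rows follow the usual rules, and (11) remains valid. At $a=0$ the two streams give the same law, so their output laws are joined by two such paths.

Differentiate in $a$. Just after time $t^*$, each interval containing $t^*$ has $\|\dot M_J\|_{M_J}=h/\rho$, and the others have $\dot M_J=0$. These values of $h$ sum to at most $\lambda$, so $\rho\sum_J\|\dot M_J\|_{M_J}^2\le\lambda^2/\rho$. Each later row starts with $\dot H=0$. Summing Lemma 5 over the later updates gives, at the end,
$$\sum_J\|\dot M_J\|_{M_J}^2\le\frac{\lambda^2}{\rho^2},\qquad\sum_{t>t^*}\frac{\dot H_{d,t}^2}{H_{d,t}}\le\sum_{\text{later updates}}\frac{\dot h^2}{h}\le\frac{2\lambda^3}\rho \tag{12}$$
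for each $d$. The middle inequality is Cauchy–Schwarz.

For $J$ at level $d$, put $g_t=\sqrt{H_{d,t}/\rho}\,\Sigma_J^{-1/2}y_{d,t}$. Then $\sum_{t\in J}g_tg_t^\top\preceq I$ and $\|g_t\|^2\le H_{d,t}/\rho$. For any reals $b_t$ it follows that
$$\Big\|\sum b_tg_t\Big\|^2\le\sum b_t^2,\qquad\Big\|\sum b_tg_tg_t^\top\Big\|_F^2\le\sum_{t,t'}b_t^2\langle g_t,g_{t'}\rangle^2\le\sum b_t^2H_{d,t}/\rho. \tag{13}$$

Drop the subscripts $d,t$. A row $t>t^*$ contributes to $\dot\mu_J$ a multiple of $y$ with coefficient at most $2|\dot H|$ in absolute value. It contributes $\dot H(1-2H)yy^\top/\rho$ to $\dot\Sigma_J-\dot M_J$. By (12) and (13), the squared normalized norms of the resulting sums total at most $8\lambda^3$ and $8\lambda^5/\rho^2$ per level. By (11), the terms of row $t^*$ have normalized norms at most $1$ and $\lambda/\rho$ per level. Using $\Sigma_J\succeq M_J$ for the term $\dot M_J$, we obtain
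$$\sum_J\|\Sigma_J^{-1/2}\dot\mu_J\|^2=O(\lambda^4),\qquad\sum_J\|\dot\Sigma_J\|_{\Sigma_J}^2=O(\lambda^6/\rho^2).$$

Choose coordinates in which the first joint output law is $N(0,I)$. By the second bound, the covariance stays between $I/2$ and $2I$ along both paths. Integrating, the second law is $N(\nu,(I+D)^{-1})$ with $\|\nu\|=O(\lambda^2/\sigma)$ and $\|D\|_F=O(\lambda^3/\rho)$. The log likelihood ratio at $g\sim N(0,I)$ is
$$\tfrac12(g^\top Dg-\mathrm{tr}\,D)-g^\top(I+D)\nu+O(\|D\|_F^2+\|\nu\|^2).$$
By the tail bounds for Gaussian linear and quadratic forms, this is $O(\lambda^4/\rho+\lambda^{5/2}/\sigma)\le\epsilon$, except with probability $O(e^{-\lambda})\le\delta$. □

### 4.3 Non-Negativity

Let $S_t$ be the sum of $Y_J$ over the maximal dyadic intervals in $[1,t]$, with $S_0=0$.

**Lemma 7.** *With probability at least $1-1/T$ there are weights $\pi_i(t)\in[0,1]$, non-decreasing in $t\ge i$, such that for all $t$*
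$$\Big\|S_t-\sum_{i\le t}\pi_i(t)\chi(z_i)\Big\|_\infty\le\frac1{3mT},\qquad\sum_{i\le t}(1-\pi_i(t))=O(\rho m\lambda^2).$$

*Proof.* Fix $J$ at level $d$. By (9) and (10),
$$\Sigma_J=\eta I+\sum_{i\in J}c_i\,y_{d,i}y_{d,i}^\top,\qquad c_i=H_{d,i}/\rho+(e^{h/\rho}-1)e^{2h}/q,$$
where $h,q$ come from row $i$'s update at $J$. The last term is at most $4h\max(1,q)/(\rho q)$. For $q\ge1/2$ this is at most $8h/\rho$. For $q<1/2$ it is at most $2q^{\lambda-1}/\rho\le1/(T\rho)$. Thus $c_i\le9H_{d,i}/\rho\le1$.

The noise $\xi=Y_J-\mu_J$ can be written as
$$\xi=\eta\Sigma_J^{-1}\xi+\sum_{i\in J}c_i\,(y_{d,i}^\top\Sigma_J^{-1}\xi)\,y_{d,i}.$$
Each factor in parentheses has variance at most $\sigma^2$, by (11). Each coordinate of the first term has variance at most $\sigma^2\eta$. With probability at least $1-1/T$, none of these Gaussian variables, for any $J$, exceeds $\sqrt{2\lambda}$ standard deviations in absolute value.

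On this event the first term has sup norm at most $1/(3\lambda mT)$. The remainder of $Y_J$ gives $\chi(z_i)$ the weight
$$e^{-H_{d,i}}(1-\kappa'_{d,i}H_{d,i}),\qquad\text{where }|\kappa'_{d,i}-\kappa_d|\le9\sigma\sqrt{2\lambda}/\rho\le1/(4\lambda^2).$$
This weight lies in $[0,1]$ and is at least $1-2H_{d,i}$. Both $H_{d,i}$ and $\kappa'_{d,i}$ are non-decreasing in $d$, so the weight is non-increasing in $d$. As $t$ grows, the maximal interval containing $i$ only moves toward level 0. This defines monotone weights $\pi_i(t)$ and proves the first bound.

Each update multiplies $\det M_J$ by $e^{h/\rho}$, and $M_J\preceq(\eta+mT)I$. So the values of $h$ at any one interval sum to at most $\rho m\ln(1+Te^\lambda)\le2\rho m\lambda$. The discounts in use at time $t$ arise at the maximal intervals and their ancestors, at most two intervals per level. They therefore sum to at most $1+4\rho m\lambda^2$. □

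### 4.4 Algorithmic Recap

**Append**$(A,X)$, at time $t$:

1. Pass $z_t$ through the updates (9), and draw $Y_J$ for each interval ending at $t$.
2. By linear programming, find a table $p_t\ge0$ on $X$ minimizing $\|\hat p_t-(S_t-S_{t-1})\|_\infty$.
3. Round $p_t$ using Lemma 1 and append the result, publishing at most $T$ rows in total.

**Theorem 5.** *For every $X$, $A$, $T$ and $\delta>0$, Append is $(\epsilon,\delta)$-private, integral and append-only. On every stream,*
$$\mathbb E\max_{t\le T,\ \alpha\in A}\|C^\alpha x_t-C^\alpha w_t\|_1=O\Big(\frac m\epsilon\log^7\frac{mT}{\epsilon\delta}\Big).$$

*Proof.* Steps 2 and 3 use only the $Y_J$, so privacy follows from Lemma 6.

On the event of Lemma 7, the increments of the weights form a feasible table in step 2, with objective at most $2/(3mT)$. Hence $\sum_{i\le t}\hat p_i$ is within $1/m$ of $\sum_{i\le t}\pi_i(t)\chi(z_i)$ in sup norm. In particular the total mass is below $T+1$, so step 3 discards nothing. By (1) and Lemmas 1 and 7, every marginal has error at most $1+m+O(\rho m\lambda^2)$. Off this event the error is at most $2T$. □

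**Remark:** We assume exact real arithmetic and Gaussian sampling. Step 1 takes time polynomial in $m$ and $T$. As in [1], step 2 has one variable for each cell of the table.

## 5. ALTERNATE APPROACHES

One might prefer to keep the architecture of [1], in which any accurate marginals are handed to a separate consistency step. An online step that relies on accuracy alone must lose a power of $T$. The argument resembles the hunter-and-rabbit problem of the 2017 International Mathematical Olympiad.

**Theorem 6.** *Let $Q=2^b$ with $b\ge2$, and put $T=Q^3/16$ and $k=3b+6$. Consider all two-way marginals of an unrestricted table. Suppose a randomized append-only procedure sees only reports of the current marginals, each within $L_1$ distance $2m+2=O(\log^2T)$ of the truth. For some stream and some such reports, its error is $\Omega(T^{1/3})$.*

*Proof.* Read a row as three integers $y_1,y_2,y_3\in[0,4Q)$. For an integer $\mu\in[5Q/2,7Q/2]$, let $p_\mu$ be the distribution with $y_1,y_2$ independent and uniform in $[0,Q)$, and $y_3=\mu-y_1-y_2$. Two attributes involve at most two of the integers. So the two-way marginals of $p_\mu$ and $p_{\mu+1}$ differ by at most $2/Q$ in $L_1$.

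Feed $p_\mu$ repeatedly to Lemma 1, and call the first $Q$ rows produced the *block* of $\mu$. Every row in it has sum $\mu$. Its first $i$ rows have marginals within $2m$ of those of $ip_\mu$.

Let $\mu_s$ be a simple random walk from $\mu_0=3Q$, stopped at distance $Q/2$. For $s=1,\dots,R=Q^2/16$, supply the block of $\mu_s$. After its $i$th row, report the exact marginals of the earlier blocks plus those of $ip_{\mu_{s-1}}$. These reports are accurate enough, and they do not depend on the current step of the walk.

Let $\Delta$ be the error. Put $F_s=(y_1+y_2+y_3-\mu_s)^2$, which has weight at most $256Q^2$, and let $\Psi_s=\langle w_{sQ}-x_{sQ},F_s\rangle$. While the walk is moving, the conditional mean of $F_s$ is $F_{s-1}+1\ge1$. The contributions to $\Psi_s-\Psi_{s-1}$ are then as follows.

- Earlier true and published rows contribute at least $-\Delta$ in expectation, by (2).
- New true rows contribute zero.
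- New published rows do not depend on the step, and contribute at least $Q-2\Delta$ in expectation.

Once the walk stops, the increments are non-negative. By Kolmogorov's inequality, it stops within $R$ steps with probability at most $1/4$. If $\Delta\le Q/6$, then (2) gives
$$\frac{3R}4\cdot\frac Q2\le\mathbb E\Psi_R\le256Q^2\Delta.$$
In either case $\Delta=\Omega(Q)$. □

## 6. CONCLUSIONS

The factor of two in [1] does not extend to tables published as they grow. For inverse-polynomial $\delta$ and polynomial $T$ in the range of Theorem 4, forbidding retractions costs a factor $\tilde\Omega(\sqrt k)$ on marginals of every fixed order $j\ge2$. The dependence on time can still be kept polylogarithmic, by a mechanism that shapes its noise to the data.

Our bounds match, up to logarithmic factors, for one-way marginals with structural zeros. For unrestricted tables and $j\ge2$, we have placed the exponent of $k$ between $(j+1)/2$ and $j$, and have not determined it. We also leave open whether Theorem 5 holds with $\delta=0$, or for streams chosen adaptively from earlier releases.

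## 7. REFERENCES

[1] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too: a holistic solution to contingency table release. In *PODS*, 2007.

[2] G. Ben Arous, V. Gayrard, and A. Kuptsov. A new REM conjecture. In *In and Out of Equilibrium 2*. Birkhäuser, 2008.

[3] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

[4] G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. In *COLT*, 2023.

[5] M. Bun, M. Gaboardi, M. Neunhoeffer, and W. Zhang. Continual release of differentially private synthetic data from longitudinal data collections. In *PODS*, 2024.

[6] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

[7] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

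[8] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24, 1981.

[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[10] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[11] Y. He, R. Vershynin, and Y. Zhu. Online differentially private synthetic data generation, 2024.

[12] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. In *ICML*, 2023.

[13] S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, 2010.

[14] R. Kuditipudi, J. Duchi, and S. Haque. A pretty fast algorithm for adaptive private mean estimation. In *COLT*, 2023.

[15] G. Kumar, T. Strohmer, and R. Vershynin. Differentially private synthetic high-dimensional tabular stream. arXiv:2409.00322, 2024.

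[16] A. Schönhage. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. *Acta Informatica*, 7, 1977.

[17] J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.

[18] A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 60(12), 2012.

[19] D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.
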